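# Graded Hard Thresholding Pursuit: Worst-Case Iteration Counts from Linear to Ackermannian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graded Hard Thresholding Pursuit is known to recover every $s$-sparse vector in $4s$ iterations when a restricted isometry constant is at most $1/3$. We study how far this guarantee extends, for noiseless measurements and the standard unit step. Suppose that the restricted isometry constants of sufficiently high order are at most $\delta<1$. We prove that the worst-case number of iterations is linear in $s$ if and only if $\delta<2/\sqrt5$. It is at least quadratic at this value and at least exponential above it. It remains bounded in terms of $s$ and $\delta$ alone, but it has Ackermann-type growth as $\delta\to1$. Precisely, for $s\ge4$, $\delta\ge2/\sqrt5$, and $\kappa=(1+\delta)/(1-\delta)$, it lies between the levels $c\sqrt\kappa$ and $C\sqrt\kappa\ln\kappa$ of the fast-growing hierarchy. Hence no primitive recursive function of $\kappa$ bounds it, even for $4$-sparse vectors. The lower bounds use specially constructed matrices, on which Orthogonal Matching Pursuit needs only $O(s\kappa\ln\kappa)$ iterations.

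*Key words and phrases:* compressive sensing, hard thresholding, restricted isometry property, lower bounds, Ackermann function.

*AMS classification:* 65F10, 68Q25, 94A12.

## 1 Introduction

We consider the recovery of an $s$-sparse vector $x\in\mathbb C^N$ from the measurements $y=Ax\in\mathbb C^m$. As usual, $\delta_k$ denotes the largest value of $\|A_J^*A_J-I\|$ over index sets $J$ of size at most $k$. Bouchot, Foucart, and Hitczenko [3] introduced a version of hard thresholding pursuit [6] that does not take $s$ as an input. Their graded algorithm (GHTP) starts from $x^0=0$, $S^0=\emptyset$, and computes

$$S^n:=\text{index set of $n$ largest absolute entries of }x^{n-1}+A^*(y-Ax^{n-1}),$$
$$x^n:=\operatorname{argmin}\{\|y-Az\|:\ \operatorname{supp}(z)\subseteq S^n\}.$$

They proved that $4s$ iterations suffice when $\delta_{9s}\le1/3$ [3, Theorem 8]. Their experiments also suggested that (GHTP) always needs fewer iterations than orthogonal matching pursuit (OMP), which they attributed to its ability to reject indices.

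For (OMP), any constant $\delta<1$ gives a linear bound. With $\kappa=(1+\delta)/(1-\delta)$, Zhang's theorem [15] yields recovery in $n=\lceil4\kappa\ln(20\kappa)s\rceil$ iterations when $\delta_{s+n}\le\delta$; see [13] for better constants when $\delta$ is small. We ask whether (GHTP) has a comparable guarantee.

Let $\bar n(s,\delta)$ be the supremum of the number of iterations that (GHTP) takes to reach $x^n=x$. The supremum is over all dimensions, all matrices with $\|A^*A-I\|\le\delta$, all $s$-sparse vectors, and all ways of breaking ties. This is the best bound that a hypothesis $\delta_k\le\delta$ can give, however large the order $k$. Indeed, these matrices satisfy all such hypotheses. Conversely, the first $n$ iterations on an arbitrary matrix are unchanged if we keep only the at most $s+n(n+1)/2$ columns that belong to the support or are selected.

Our first result locates the end of the linear regime. Theorems 5 and 6 show that

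$$\bar n(s,\delta)=O_\delta(s)\ \text{ if }\delta<\tfrac2{\sqrt5},\qquad \bar n\big(s,\tfrac2{\sqrt5}\big)=\Omega(s^2),\qquad \bar n(s,\delta)\ge e^{\Omega_\delta(s)}\ \text{ if }\delta>\tfrac2{\sqrt5}.$$

Our main result describes what happens as $\delta\to1$. Define the fast-growing hierarchy by

$$F_0(z)=z+1,\qquad F_{j+1}(z)=F_j^{(z)}(z),$$

where the superscript denotes iteration. Thus $F_1(z)=2z$, $F_2(z)=z2^z$, and $F_3$ grows like a tower of exponentials. Theorems 8 and 10 give absolute constants $c,C>0$ such that

$$F_{\lfloor c\sqrt\kappa\rfloor}(s)\ \le\ \bar n(s,\delta)\ \le\ F_{\lceil C\sqrt\kappa\ln\kappa\rceil}(s)\qquad\text{for }s\ge4\text{ and }\tfrac2{\sqrt5}\le\delta<1.\tag{1}$$

So every $\delta<1$ guarantees recovery in a number of iterations independent of the dimension. However, for a fixed $\delta$ close enough to $1$, this number outgrows any prescribed primitive recursive function of $s$, while (OMP) needs $O(s)$ iterations.

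All results concern noiseless measurements, exact arithmetic, and the unit step used in [3]. The examples are real and work for every tie-breaking rule. Their columns are not normalized, and their dimensions are necessarily at least the number of iterations. They say nothing about typical random matrices. The factor $\ln\kappa$ between the two levels in (1) remains open.

Other growth schedules for the index set were studied in [2]. For thresholding methods with a fixed enlarged support and a suitably short step, guarantees for arbitrary condition numbers appear in [7, 11], and lower bounds on the support size appear in [1, 9]. Those bounds are linear in $s$ and polynomial in $\kappa$. We know of no earlier superlinear lower bound for (GHTP).

Several of our tools have known sources. Prescribing the iterates first and finding the matrix afterwards is the viewpoint of performance estimation [4, 5]. The tree of Section 4 is in the spirit of inverse-Ackermann constructions such as [14]. The pigeonhole argument of Section 5 is of the kind used for regularity lemmas and finite convergence principles [12].

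We use the following notation:

- $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the semidefinite order;
- $G=A^*A$, $E=G-I$, and $\mu=1-\delta$;
- $S$ is the support of $x$, and $x_1^*\ge x_2^*\ge\cdots$ are the ordered moduli of its entries;
- $z_J=P_Jz$ is the restriction of $z$ to $J$, $\mathbf 1_J$ is the indicator vector of $J$, and $[k]=\{1,\dots,k\}$;
- $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Preliminary Results

This section contains the estimates used for the upper bounds and the devices used to build the examples.

### 2.1 One iteration and a termination criterion

Fix $n\ge s$ and write

$$p=x^n,\qquad h=x-p,\qquad g=Gh,\qquad R_n=\|Ah\|^2,\qquad \sigma_n=\|x_{S\setminus S^n}\|.$$

We call $p$ the coefficient vector, $g$ the gradient, and $p+g=x+Eh$ the proxy. The normal equations say that $g$ vanishes on $S^n$. Let $\mathrm{In}=S^{n+1}\setminus S^n$ and $\mathrm{Out}=S^n\setminus S^{n+1}$. Let $\tau$ be the smallest modulus of the proxy on $S^{n+1}$.

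Assume that the principal submatrix of $E$ on $S\cup S^n\cup S^{n+1}$ has norm at most $\delta$. At least $n+1-s$ selected indices lie outside $S$, where the proxy equals $Eh$. Hence

$$(n+1-s)\tau^2\le\|h\|^2.\tag{2}$$

Comparing $x^n$ with $x_{S^n}$ gives

$$\mu\sigma_n^2\le\mu\|h\|^2\le R_n\le2\sigma_n^2.\tag{3}$$

Comparing $x^{n+1}$ with $p-p_{\rm Out}+g_{\rm In}/2$ gives

$$R_{n+1}\le R_n-\tfrac12\|g_{\rm In}\|^2+2\|p_{\rm Out}\|^2.\tag{4}$$

Finally, $R_n=\langle h_S,g_S\rangle\le\sqrt{R_n/\mu}\,\|g_S\|$, and the entries of $g_S$ outside $\mathrm{In}$ have modulus at most $\tau$. Therefore

$$\|g_{\rm In}\|^2\ge\mu R_n-s\tau^2.\tag{5}$$

Geometric decay implies termination in $O(s)$ steps. This principle underlies [3, Theorem 5] and is also familiar from [10]. We use it in the following form.

**Lemma 1.** *If $n_0<\dots<n_s$ and $\sigma_{n_j}^2\le\sigma_{n_{j-1}}^2/2$ for $1\le j\le s$, then $\sigma_{n_s}=0$.*

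*Proof.* Put $\Sigma_j=\sum_{i>j}(x_i^*)^2$. We prove $\sigma_{n_j}^2\le\Sigma_j$ by induction, the case $j=0$ being clear. If $\sigma_{n_j}^2>\Sigma_j$, then one of the $j$ largest entries is missing from $S^{n_j}$, so $\sigma_{n_j}^2\ge(x_j^*)^2$. Adding the two inequalities gives $2\sigma_{n_j}^2>\Sigma_{j-1}\ge\sigma_{n_{j-1}}^2$, a contradiction. □

### 2.2 Prescribing the iterates

The algorithm depends only on $G$ and $x$. Given $\delta$, an *instance* is a real pair $(G,x)$ with $G$ symmetric and $\|G-I\|<\delta$. It is realized by $A=G^{1/2}$. For a finite family of vectors, we write $\operatorname{Gram}(h)=(\langle h_t,h_{t'}\rangle)_{t,t'}$.

**Lemma 2.** *Let $h_t,g_t$ be real vectors, let $0<a<1$, and suppose that $B=(\langle h_t,g_{t'}\rangle)_{t,t'}$ is symmetric and satisfies*

$$\operatorname{Gram}(g)+a\operatorname{Gram}(h)\preceq2B.\tag{6}$$

*Then there is a symmetric $G$ with $\|G-I\|\le\sqrt{1-a}$ and $Gh_t=g_t$ for all $t$.*

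*Proof.* Condition (6) says that $\|\sum z_t(g_t-h_t)\|^2\le(1-a)\|\sum z_th_t\|^2$ for all $z$. Thus $h_t\mapsto g_t-h_t$ defines a linear map $E_0$ of norm at most $\sqrt{1-a}$ on the span of the $h_t$. The symmetry of $B$ gives $\langle E_0u,v\rangle=\langle u,E_0v\rangle$ on this span. Krein's theorem [8] states that a bounded symmetric operator on a subspace has a self-adjoint extension to the whole space with the same norm. Adding $I$ to this extension gives $G$. □

An instance with $s$ nonzero entries has *delay* $\lambda$ if, for every tie-breaking rule, (GHTP) first recovers $x$ at iteration $s+\lambda$ and selects only nonzero entries of the proxy up to then.

Next, let $p_1,\dots,p_T$ be vectors and put $g_t=G(x-p_t)$. An index set *fits* time $t$ if it contains $\operatorname{supp}(p_t)$ and avoids $\operatorname{supp}(g_t)$. The least-squares solution on such a set is $p_t$. We call the sequence a *script with $\lambda$ slots* if

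- some set of size $\lambda$ fits time $1$;
- for $t<T$, the vector $p_t+g_t$ has at least $\lambda+t$ nonzero entries, and every set of $\lambda+t$ largest absolute entries fits time $t+1$.

**Lemma 3.** *Let the instance $(G,x)$ have $s$ nonzero entries and delay $\lambda$. Let $p_1,\dots,p_T$ be a script with $\lambda$ slots for an instance $(G',x')$ with two nonzero entries, and assume $p_t\ne x'$ for $t<T$. Then some instance with $s+3$ nonzero entries is not recovered before iteration $s+\lambda+T$, for any tie-breaking rule. If $p_T=x'$, this instance has delay $\lambda+T-3$.*

*Proof.* Let $J$ be a set of size $\lambda$ that fits time $1$, and let $u$ be a small positive multiple of $\mathbf 1_J$. Add a coordinate $0$ and define

$$\widetilde G=G\oplus\begin{pmatrix}1&u^*\\u&G'+uu^*\end{pmatrix},\qquad\widetilde x=(x,\eta,\eta^2x').$$

Take $u$ small enough that $\|\widetilde G-I\|<\delta$, and then take $\eta>0$ sufficiently small.

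As long as no new coordinate is selected, the proxy on the new coordinates is $\eta(1,u)+O(\eta^2)$. The first $s+\lambda$ iterations therefore form a run on $(G,x)$. The proxy on the old coordinates then equals $x$, so the next index set is $S\cup\{0\}\cup J$.

The Schur complement of coordinate $0$ in the second block is $G'$. Hence, if $J'$ fits time $t$, the index set $S\cup\{0\}\cup J'$ gives the coefficient vector $(x,\eta+O(\eta^2),\eta^2p_t)$ and the gradient $(0,0,\eta^2g_t)$. By induction, iteration $s+\lambda+t$ has this form for $1\le t\le T$. Both assertions follow. □

The first delay comes from a single nonzero entry.

**Lemma 4.** *For every integer $1\le\lambda<\delta^2/(1-\delta^2)$, there is an instance with one nonzero entry and delay $\lambda$.*

*Proof.* Choose $\delta'<\delta$ with $\lambda<\delta'^2/(1-\delta'^2)$. Put $a=1-\delta'^2$ and $\omega=\delta'^2/\lambda$, so that $\omega>a$. Take $x=e_0$ and let $A$ have the columns $\sqrt a\,e_0$ and $e_\ell+\sqrt\omega\,e_0$ for $\ell\in[\lambda]$.

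On the span of $e_0$ and $\mathbf 1_{[\lambda]}$, the matrix $G$ has trace $2$ and determinant $a$. It is the identity on the orthogonal complement. Thus $\|G-I\|=\delta'$.

If the index set consists of $j$ elements of $[\lambda]$, the proxy equals $\sqrt{a\omega}/(1+j\omega)$ at every element of $[\lambda]$. At index $0$ it takes the smaller positive value $a/(1+j\omega)$. So index $0$ is first selected at iteration $\lambda+1$. □

## 3 Uniform Recovery in Linearly Many Iterations

This section shows that the constant $1/3$ of [3, Theorem 8] can be raised to any number below $2/\sqrt5\approx0.894$, at the cost of a larger multiple of $s$ and a higher order, and that it cannot be raised further.

**Theorem 5.** *Let $\varepsilon=4/5-\delta^2>0$ and $n_*=\lceil Cs/\varepsilon^2\rceil$. If $A\in\mathbb C^{m\times N}$ satisfies $\delta_{s+2n_*}\le\delta$, then (GHTP) recovers every $s$-sparse $x$ from $y=Ax$ in at most $n_*$ iterations.*

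*Proof.* Fix $2s\le n<n_*$ and restrict all vectors and matrices to $S\cup S^n\cup S^{n+1}$. We use the notation of Subsection 2.1, with primes for iteration $n+1$. For complex scalars, $uv$ stands for $\operatorname{Re}(u\bar v)$ in this proof.

The form $q(z)=\frac45\|z\|^2-\|Ez\|^2$ satisfies $q(z)\ge\varepsilon\|z\|^2$. Expanding it and using $\operatorname{Re}\langle h,g'\rangle=\operatorname{Re}\langle h',g\rangle$, we obtain

$$2\varepsilon(\|h\|^2+\|h'\|^2)\le q(h+h')+4q(h-h')=\sum_j\ell_j,\tag{7}$$

where, omitting the index $j$,

$$\ell=10hg+10h'g'-10hg'-2h'g-5g^2-5g'^2+6gg'-h^2-h'^2+\tfrac65hh'.$$

For $j\notin S$ there are three cases.

- If $j\in S^n\cap S^{n+1}$, then $g=g'=0$ and $\ell\le0$.
- If $j\in\mathrm{Out}$, then $g=h'=0$ and $\ell=4h^2-5(h+g')^2\le4\tau^2$.
- If $j\in\mathrm{In}$, then $h=g'=0$ and $\ell=-4g^2-(g+h')^2\le-4\tau^2$.

Since $|\mathrm{In}\setminus S|\ge|\mathrm{Out}|-s$, these indices contribute at most $4s\tau^2$ to (7).

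For $j\in S$, put $v_j=\frac45h_j^2$ if $j\in S^n$ and $v_j=5g_j^2+\frac85h_j^2$ otherwise. Let $V_n=\sum_{j\in S}v_j$. There are again three cases.

- If $j\in S^n\cap S^{n+1}$, then $v-v'-\ell=\frac15(3h-h')^2\ge0$.
- If $j\in\mathrm{In}$, then $v-v'-\ell=10\big(g-\frac h2+\frac{h'}{10}\big)^2+\frac1{10}(h-h')^2\ge0$.
- If $j\notin S^{n+1}$, then $h=h'-p$ and $|p|+|g|\le\tau$. The expression $v-v'-\ell$ is a quadratic form in $(p,g,h',g')$. At $p=g=0$ it equals $0$ if $j\in S^n$ and $\frac45h'^2$ otherwise. Hence $v-v'-\ell\ge-C\tau(\tau+|h'|+|g'|)$.

Summing over $j$ and using $\|g'\|\le2\|h'\|$ and (2), we arrive at

$$V_n-V_{n+1}\ge\Big(2\varepsilon-C\sqrt{\tfrac s{n+1-s}}\Big)(\|h\|^2+\|h'\|^2).$$

Since $\mu>1/10$, (3) gives $\sigma_n^2\le V_n\le C\|h\|^2\le C\sigma_n^2$. Thus $V_{n+1}\le(1-c\varepsilon)V_n$ once $n$ exceeds an absolute multiple of $s/\varepsilon^2$. From then on, $\sigma_n^2$ is halved every $\lceil C/\varepsilon\rceil$ iterations. Lemma 1 and (3) complete the proof. □

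**Theorem 6.** *Let $\delta<1$ and $\varepsilon=\delta^2-4/5\ge0$. For every $s\ge1$,*

$$\bar n(s,\delta)\ge\max\Big\{s+1,\ \frac{s^2}{441},\ \Big(1+\frac\varepsilon4\Big)^{\lfloor(s-1)/3\rfloor}\Big\}.$$

*Proof.* We show that three more nonzero entries turn a delay $k+1$, with $k\ge2$, into a delay $k'+1$ satisfying

$$k'\ge k+\tfrac13\sqrt k+\tfrac14\varepsilon k.\tag{8}$$

Put $d=\max\{2,\lfloor\sqrt k+\frac45\varepsilon k\rfloor\}$ and $\gamma=(\frac45k+\frac14d+\frac1{10})^{1/2}>1$. Then

$$(4-\delta^2)k+d<\frac{\delta^2\gamma^2}{1-\delta^2},\qquad(\gamma-1)^2+d<\delta^2(k+1).\tag{9}$$

The first inequality follows from $\delta^2\ge4/5$. The second follows from $\frac54d+\frac3{10}<2\gamma+\varepsilon k$. This holds for $d=2$ because $\gamma^2\ge2.2$, and for $d>2$ because $2\gamma>1.78\sqrt k$.

Take two coordinates $1,2$, two blocks $U_1,U_2$ of size $k$, and two blocks $W_1,W_2$ of size $d$. Put $\zeta=\gamma/(1-\delta^2)$ and $x'=\frac{\zeta+1}2(e_1+e_2)$. For a small $\eta>0$, define

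$$p_1=(1+\eta)e_2+\mathbf 1_{U_1},\qquad g_1=\gamma e_1+(1+3\eta)\mathbf 1_{U_2}+(1+2\eta)\mathbf 1_{W_2}.$$

Define $p_2,g_2$ by exchanging the labels $1$ and $2$. With $h_t=x'-p_t$, let $h_\pm=h_1\pm h_2$ and $g_\pm=g_1\pm g_2$. By symmetry, $h_+$ and $g_+$ are orthogonal to $h_-$ and $g_-$. At $\eta=0$,

$$\frac{\|g_+-h_+\|^2}{\|h_+\|^2}=\frac{(\zeta-\gamma)^2+4k+d}{\zeta^2+k},\qquad\frac{\|g_--h_-\|^2}{\|h_-\|^2}=\frac{(\gamma-1)^2+d}{k+1}.$$

Since $\delta^2\zeta^2-(\zeta-\gamma)^2=\delta^2\gamma^2/(1-\delta^2)$, both ratios are below $\delta^2$ by (9). This persists for small $\eta$. Lemma 2, applied to the two pairs $(h_\pm,g_\pm)$, gives an instance $(G',x')$ with $G'h_t=g_t$ for $t=1,2$.

In decreasing order, the nonzero entries of $p_1+g_1$ lie on $\{1\},U_2,W_2,\{2\},U_1$. Any set of between $k+2$ and $k+d+1$ largest entries therefore contains $\operatorname{supp}(p_2)$ and avoids $\operatorname{supp}(g_2)$. The set of $k+d+2$ largest entries contains $\{1,2\}$. The same holds with the labels exchanged.

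Thus $d+1$ terms alternating between $p_1$ and $p_2$, followed by $x'$, form a script with $k+1$ slots. Lemma 3 gives $k'=k+d-1$. Since $d-1\ge(d+1)/3$, this proves (8).

Start from Lemma 4 with $\lambda=3$ and apply this extension $j=\lfloor(s-1)/3\rfloor$ times. The resulting vector has between $s-2$ and $s$ nonzero entries and delay at least $3$, which gives the bound $s+1$. Each extension increases $\sqrt k$ by at least $1/7$ and multiplies $k$ by at least $1+\varepsilon/4$. Since $\sqrt2+j/7\ge s/21$, the other two bounds follow. □

**Remark 7.** For fixed $\varepsilon>0$, the block sizes grow geometrically, so the dimension $N$ is proportional to the final delay. A vector with $O(\ln N)$ nonzero entries then requires $\Omega(N)$ iterations.

All our examples can also be made underdetermined. For any prescribed order $k$, take the direct sum with an arbitrarily wide matrix satisfying $\delta_k\le\delta$. The added coordinates have zero proxies and are not selected during the iterations we count.

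## 4 An Ackermannian Lower Bound

In Theorem 6, exchanging two blocks of wrong indices undoes the progress made on the support. The blocks must fill most of the slots, so they have to be replaced as the index set grows, and each replacement costs three nonzero entries. We now make one pair of nonzero entries serve for all replacements. The link is a tree of auxiliary wrong indices, whose height can be of order $\sqrt\kappa$.

**Theorem 8.** *There is an absolute constant $c>0$ such that, for all $s\ge4$ and $2/\sqrt5\le\delta<1$,*

$$\bar n(s,\delta)\ge F_{\lfloor c\sqrt\kappa\rfloor}(s).$$

*Proof.* Fix an integer $D\ge2$ and put

$$\beta=\sqrt{c_0/D},\qquad\Lambda=C_1D.$$

The absolute constant $c_0\le1/100$ is chosen in Step 4, and the large absolute integer $C_1$ is chosen afterwards in Step 5. For every integer $\lambda\ge\Lambda^2$, we construct a script with $\lambda$ slots and some length $T$ for a pair $(G',x')$. The vector $x'$ has two nonzero entries, no term of the script equals $x'$, and

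$$\|G'-I\|\le\sqrt{1-\beta^4},\qquad\lambda+T\ge F_{D-1}(\lfloor\lambda/\Lambda\rfloor).\tag{10}$$

*Step 1: the tree.* Divide time into stages of six phases, writing $t=(i,u)$ for $t=6(i-1)+u$ with $u\in[6]$. Stage $i$ begins with $n_i=\lambda+6(i-1)$ slots.

The stages are the leaves, from left to right, of a rooted tree in which all leaves have depth $D$. The tree is built recursively by one rule: an inner node whose first leaf is $i$ has $\lfloor n_i/\Lambda\rfloor$ children.

Consider the counter $z=\lfloor n_i/\Lambda\rfloor$, which is at least $\Lambda$. Traversing a node of height $1$ adds $6z\ge\Lambda$ slots, so it raises the counter to at least $F_0(z)$. By induction, traversing a node of height $j+1$ raises it to at least $F_j(z)$. This proves the second inequality in (10).

For $0\le d\le D$, let $J_d$ be the matrix indexed by stages whose entry is $1$ when the two stages have the same ancestor at depth $d$, and $0$ otherwise. Thus $J_0$ is the all-ones matrix and $J_D=I$. In tensor products, the first factor refers to stages and the second to phases.

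*Step 2: some $6\times6$ matrices.* With $e_{uv}$ denoting the matrix units, put

$$\Gamma=e_{22}+e_{33}+e_{44}+e_{24}+e_{42},\qquad\Pi=\tfrac9{10}(e_{23}+e_{32}+e_{34}),$$
$$\Delta_d=\tfrac12\Gamma+\Pi+\tfrac1{100}\big(2-\tfrac dD\big)I\qquad(0\le d<D).$$

The nonzero entries of $\Delta_d$ lie in $[1/100,1]$ and occur only where $|u-v|\le2$.

Read phases modulo $6$. The numbers $b_v=(\Delta_0)_{v-1,v}-(\Delta_0)_{vv}$ have the positive sum $1.8-1.5-0.12=0.18$. We can therefore choose numbers $\phi_v$ with $\phi_v-\phi_{v-1}=b_v-0.03$. For a large absolute constant $\rho$, the matrix

$$B_0=0.03\,I+(\phi_u+\phi_v+\rho)_{u,v}$$

is positive definite. The matrix $M=B_0+\Delta_0$ then satisfies

$$M_{v-1,v}=M_{vv}>0\qquad\text{for every }v.\tag{11}$$

Neither $B_0$ nor $M$ depends on $D$, $c_0$, or $C_1$.

*Step 3: the vectors $p_t$ and $g_t$.* We use four disjoint groups of coordinates, and all unspecified entries are zero. We put $h_t=x'-p_t$ and record the contribution of each group to $B=(\langle h_t,g_{t'}\rangle)_{t,t'}$.

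(a) *Periodic coordinates.* The vector $x'$ equals $\beta^{-1}$ on two coordinates, and $p_t$ always vanishes on them. At phase $v$, the gradient equals $\beta M_{vv}$ on the first of them if $v$ is odd, and on the second if $v$ is even.

For each $v\in[6]$, add two coordinates with gradient $\beta$ at phase $v$. At every phase $u\notin\{v-1,v\}$, give them the coefficients $\beta^{-1}\theta_{uv}$ and $\beta^{-1}\theta'_{uv}$. Here $\theta_{uv},\theta'_{uv}$ are fixed nonzero numbers with sum $M_{vv}-M_{uv}$. By (11), these fourteen coordinates contribute $J_0\otimes M$.

(b) *Tree coordinates.* Consider an inner node of depth $d$ with $K$ children. Let $L$ be the power of two with $K<L\le2K$. Assign to the children distinct nonconstant rows of the Walsh–Hadamard matrix of order $L$. Let $\chi_r\in\{\pm1\}^{2L}$ consist of two copies of the row assigned to child $r$, and put

$$w_r^\pm=(\mathbf 1\pm\chi_r)/\sqrt{2L}.$$

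Let $\widetilde w_r$ be $w_r^+$ with the sign reversed on the second half. The vectors $w_r^+$ and $w_r^-$ have disjoint supports. Each $\widetilde w_r$ is orthogonal to all the $w_{r'}^\pm$, and

$$\langle w_r^+,w_{r'}^-\rangle=1_{r\ne r'},\qquad\langle w_r^+,w_{r'}^+\rangle=\langle w_r^-,w_{r'}^-\rangle=\langle\widetilde w_r,\widetilde w_{r'}\rangle=1+1_{r=r'}.\tag{12}$$

For each pair $(u,v)$ with $(\Delta_d)_{uv}\ne0$, the node receives a separate block of $2L$ coordinates. For every stage $i$ belonging to child $r$, this block carries

- the gradient $\beta\widetilde w_r$ at the time just before $(i,u)$, if that time exists;
- the coefficients $\beta^{-1}(\Delta_d)_{uv}\,w_r^+$ at time $(i,u)$;
- the gradient $\beta w_r^-$ at time $(i,v)$.

The first item serves to get the support of $w_r^+$ selected and does not affect $B$. By (12), the nodes of depth $d$ contribute $-(J_d-J_{d+1})\otimes\Delta_d$.

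(c) *Exchanged blocks.* Each stage $i$ receives two new blocks $U,U'$. Their common size $k$ is the largest even integer not exceeding $0.999\,n_i$. Put $f=\mathbf 1_U/\sqrt k$ and $f'=\mathbf 1_{U'}/\sqrt k$, and let $\widetilde f$ be $f$ with half of its signs reversed. During stage $i$, the entries are as follows.

| phase | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_t$ | $0$ | $\frac9{10}f$ | $\frac9{10}f'$ | $0$ | $0$ | $0$ |
| $g_t$ | $\widetilde f/\sqrt{250}$ | $f'$ | $f$ | $f'$ | $0$ | $0$ |

These blocks contribute $-I\otimes\Pi$.

(d) *Fillers.* Each time $t$ receives a new nonempty block on which $g_t$ is constant and has squared norm $1/250$. Its size is chosen in Step 5. Fillers contribute nothing to $B$. We also add $\lambda$ unused coordinates.

*Step 4: the matrix.* Adding the contributions and summing by parts gives the symmetric matrix

$$B=J_0\otimes B_0+\frac1{100D}\sum_{d=1}^DJ_d\otimes I+I\otimes\Big(\frac12\Gamma+\frac1{100}I\Big).\tag{13}$$

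We now bound $\operatorname{Gram}(g)+\beta^4\operatorname{Gram}(h)$ group by group. Groups (c) and (d) contribute at most

$$I\otimes\Gamma+\Big(\frac2{250}+\beta^4\Big)I\otimes I\ \preceq\ I\otimes\Big(\Gamma+\frac1{100}I\Big).$$

Group (a) is periodic and contributes at most $C\beta^2J_0\otimes I$.

By (12), each of the three items in (b), summed over the nodes of depth $d$ and the pairs $(u,v)$, contributes at most $C\beta^2(J_d+J_{d+1})\otimes I$. The exception is the first item for $u=1$, which falls in the preceding stage and involves shifted copies of $J_d$ and $J_{d+1}$. The leaves of a node $\nu$ form an interval, and shifting an interval removes one term and adds one. Hence, for every real vector $z$, with $z_0=0$,

$$\sum_{\nu\text{ of depth }d}\Big(\sum_{i\in\nu}z_{i-1}\Big)^2\le3\langle z,J_dz\rangle+6\|z\|^2.$$

Groups (a) and (b) therefore contribute at most

$$C_2\beta^2\Big(\sum_{d=0}^DJ_d+D\,I\Big)\otimes I,$$

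where $C_2$ is an absolute constant independent of $c_0$ and $C_1$.

Choose $c_0$ so that $C_2c_0$ is at most $1/100$ and at most the smallest eigenvalue of $B_0$. Comparison with (13) proves (6) with $a=\beta^4$. Lemma 2 supplies $G'$ with $G'h_t=g_t$ for all $t$ and with the norm bound in (10).

*Step 5: the selections.* Call a coordinate *active* at time $t$ if $p_t$ or $g_t$ is nonzero there. These two vectors have disjoint supports. Outside group (c), the following rules hold for $t\ge1$:

- a nonzero entry of $p_{t+1}$ occurs only on a coordinate that is active at time $t$;
- a nonzero entry of $g_{t+1}$ occurs only on a coordinate that is inactive at time $t$.

This is immediate for (a) and (d). For a tree coordinate, each stage $i$ below its node prescribes either a gradient followed by a coefficient at $(i,u)$, or a single gradient at $(i,v)$. Since $|u-v|\le2$, the activity prescribed by consecutive stages is separated by an inactive time. So the rules hold for (b) as well.

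Let $X_{t+1}$ be the set of coordinates active at time $t$, with $U$ removed when $t$ has phase $2$ and $U'$ removed when $t$ has phase $3$. The two rules and the table show that $X_{t+1}$ fits time $t+1$.

Let $t$ belong to stage $i$ and write $n=n_i$. Only ancestors of stages $i$ and $i+1$ have active tree coordinates. The number of active coordinates in groups (a) and (b) is thus at most

$$14+2D\cdot36\cdot4(n+6)/\Lambda\le n/2000$$

for large $C_1$; recall that $n\ge\Lambda^2$. The set $X_{t+1}$ contains at most one exchanged block, and $n+1\le\lambda+t\le n+6$. We can therefore choose a positive filler size that makes $|X_{t+1}|=\lambda+t$. At phases $2$ and $3$, this size is at most $n/1000+8\le n/500$.

At the other phases, $X_{t+1}$ is the whole support of the proxy. At phases $2$ and $3$, the removed entries have squared modulus $0.81/k<1/n$. All the other nonzero entries have squared modulus at least $1/n$ when $C_1$ is large:

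- on the other exchanged block it is $1/k$;
- on the filler it is at least $2/n$;
- on a tree block it is at least $\beta^2/K\ge c_0C_1/(2n)$;
- on a periodic coordinate it is at least $c\beta^2=cc_0/D$, while $n\ge C_1^2D^2$.

Hence $X_{t+1}$ is the unique set of $\lambda+t$ largest absolute entries of $p_t+g_t$. Finally, $\operatorname{supp}(p_1)$, padded with unused coordinates to size $\lambda$, fits time $1$. We have obtained a script. None of its terms equals $x'$, since all of them vanish on $\operatorname{supp}(x')$.

*Step 6: conclusion.* If $\lfloor c\sqrt\kappa\rfloor=0$, the assertion follows from Theorem 6. Otherwise put $D=\lfloor c\sqrt\kappa\rfloor+1$ and $a=1-\delta^2$. Then $a\le4/\kappa\le16c^2/D^2$. For a sufficiently small absolute constant $c$, this gives

$$a<\beta^4,\qquad a\le1/(200\Lambda^2),\qquad\delta^2-4/5\ge0.16.$$

Lemma 4 provides a delay $k+1$ with $k\ge1/a-3\ge1/(2a)$. Apply the extension (8) a total of $j=\lfloor(s-4)/3\rfloor$ times. The resulting instance has at most $s-3$ nonzero entries, and its delay satisfies

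$$\lambda\ge\frac{1.04^j}{2a}\ge\frac s{200a}\ge\Lambda^2s.$$

The script constructed above for this $\lambda$ has $\|G'-I\|<\delta$. Lemma 3 and (10) give $\bar n(s,\delta)\ge\lambda+T\ge F_{D-1}(s)$. □

## 5 An Ackermannian Upper Bound

It remains to show that $\bar n(s,\delta)$ is finite for every $\delta<1$, and that the level in Theorem 8 is correct up to a logarithmic factor. By (2), (4), and (5), progress can fail at a late iteration only if a substantial part of the error lies in many small coefficients. We find a long stretch of iterations during which this does not happen.

For integers $z\ge2$ and $j\ge1$, we use the monotonicity of $F_j(z)$ in both variables and the elementary inequalities

$$2^jz\le F_j(z),\qquad F_j(F_j(z))\le F_{j+1}(z),\qquad F_j^{(z^2)}(z)\le F_{j+2}(z).\tag{14}$$

In the next lemma, indices beyond the dimension are ignored.

**Lemma 9.** *Let $\|E\|\le1$, and let $k_0\ge2$ and $d\ge0$ be integers. There are integers $k_0\le k_1\le\dots\le k_d$ such that $Z:=F_2(k_d)\le F_{2d+2}(k_0)$ and*

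$$\|P_{(k_{j+1},Z]}\,E\,P_{[k_j]}\|\le k_0^{-1/2}\qquad(0\le j<d).$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. For $d\ge1$, put $z_i=F_{2d}^{(i)}(k_0)$. The squared Frobenius norm of $EP_{[k_0]}$ is at most $k_0$. Hence, for some $0\le i<k_0^2$,

$$\|P_{(z_i,z_{i+1}]}EP_{[k_0]}\|^2\le1/k_0.$$

Put $k_1=z_i$ and apply the induction hypothesis starting from $k_1$. It gives $k_2,\dots,k_d$ with the required bounds for $j\ge1$ and with $Z\le F_{2d}(k_1)=z_{i+1}$. The bound for $j=0$ follows, and $z_{i+1}\le F_{2d+2}(k_0)$ by (14). □

**Theorem 10.** *There is an absolute constant $C$ such that, for all $s\ge2$ and $1/2\le\delta<1$,*

$$\bar n(s,\delta)\le F_{\lceil C\sqrt\kappa\ln\kappa\rceil}(s).$$

*Proof.* Let $\|E\|\le\delta$ and fix a run of the algorithm. Number the coordinates so that $S$ comes first and the others follow in order of first selection. Then $S\cup S^n\subseteq[s+n(n+1)/2]$.

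Put $d=\lceil\mu^{-1/2}\ln(20/\mu^2)\rceil$ and $k_0=2^{C_3d}s$, where $C_3$ is a large absolute integer. Note that $1/\mu\le d^2$. Apply Lemma 9 and write $k=k_d$. We show that recovery occurs by iteration $2k^2$.

Suppose that it has not occurred by an iteration $n$ with $k^2\le n<2k^2$. The set $W=S^n\setminus S$ lies in $[4k^4]\subseteq[k2^k]=[Z]$. The normal equations give

$$h_W=-(I+E_{WW})^{-1}P_WEh_S.$$

Splitting $(P_WE)^jh_S$ into its parts inside and outside $[k_j]$, we obtain from Lemma 9, by induction on $j$,

$$\|(I-P_{[k_j]})(P_WE)^jh_S\|\le jk_0^{-1/2}\|h\|\qquad(0\le j\le d).\tag{15}$$

Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and define

$$\pi(z)=\frac{1-\mathcal T_d(-z/\delta)/\mathcal T_d(1/\delta)}{1+z}.$$

This is a polynomial of degree $d-1$. Since $\cosh\sqrt\mu\le1/\delta$, it differs from $1/(1+z)$ on $[-\delta,\delta]$ by at most $2\mu^{-1}e^{-d\sqrt\mu}\le\mu/10$. It is bounded by $2/\mu$ on $[-1/2,1/2]$. Expanding it in the Chebyshev polynomials of that interval shows that the moduli of its monomial coefficients sum to at most $C^d/\mu$.

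Replacing $(I+E_{WW})^{-1}$ by $\pi(E_{WW})$ and using (15), we obtain, for large $C_3$,

$$\|(I-P_{[k]})h\|\le\Big(\frac\mu{10}+\frac{dC^d}{\mu\sqrt{k_0}}\Big)\|h\|\le\frac\mu5\|h\|.$$

Moreover, (2) gives $s\tau^2\le k\tau^2\le\|h\|^2/(k-1)\le\mu^2\|h\|^2/25$. The entries of $p_{\rm Out}$ have modulus at most $\tau$, and $p=-h$ outside $[k]$. Hence

$$\|p_{\rm Out}\|^2\le k\tau^2+\|(I-P_{[k]})h\|^2\le\tfrac2{25}\mu^2\|h\|^2.$$

Inequalities (3), (4), and (5) now yield

$$R_{n+1}\le R_n-\tfrac12\mu R_n+\tfrac9{50}\mu R_n\le(1-\mu/4)R_n.$$

By (3), $\sigma_n^2$ is therefore halved every $\lceil(4/\mu)\ln(4/\mu)\rceil$ iterations in this range. The range contains $s$ such periods when $C_3$ is large, so Lemma 1 gives recovery by iteration $2k^2$. Finally, (14) implies

$$2k^2\le Z\le F_{2d+2}(2^{C_3d}s)\le F_{2d+2}(F_{C_3d}(s))\le F_{(C_3+5)d}(s),$$

and $d\le C\sqrt\kappa\ln\kappa$. □

**Remark 11.** The unit step is essential to the lower bounds. Suppose that the proxy is replaced by $p+g/4$. Then (2), (3), and (4) remain valid, (5) holds with $16s\tau^2$ in place of $s\tau^2$, and $\|p_{\rm Out}\|\le\|g_{\rm In}\|/4$. Consequently $R_{n+1}\le(1-3\mu/16)R_n$ whenever $n\ge s+32s/\mu^2$. By Lemma 1, this damped algorithm recovers every $s$-sparse vector in $O(\kappa^2s)$ iterations, for any $\delta<1$, provided $\delta$ bounds the restricted isometry constant of order $C\kappa^2s$.
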